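# Short proofs for rational stochastic languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational stochastic language is a probability distribution on words computed by a multiplicity automaton. Denis and Esposito proved that one cannot decide whether an automaton over $\mathbb Q$ computes such a distribution, and that no recursively enumerable family of automata over $\mathbb Q$ computes exactly these distributions. We obtain both statements from one explicit reduction of Post's correspondence problem. Its automata have total mass 1 by construction, so there is no mass to compute and no convergence to test. We also shorten the proof of their characterization of rational stochastic languages over $\mathbb Q$, $\mathbb Q^+$, $\mathbb R$ and $\mathbb R^+$.

## 1 Introduction

An algorithm which learns a distribution on words needs a class of finite models in which to express its hypotheses. Multiplicity automata are natural candidates, since they can be handled by linear algebra. Their weights may be negative, however, and the series they compute need not be distributions.

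Denis and Esposito [DE06] (see also [DE04, DE08]) showed that this defect cannot be repaired. It is undecidable whether an automaton over $\mathbb Q$ generates a stochastic language. More strongly, no recursively enumerable set of automata over $\mathbb Q$ generates exactly the rational stochastic languages over $\mathbb Q$. This result, Theorems 5 and 6 of [DE06], is our main subject. We also treat the one other theorem proved there, Theorem 4, which describes rational stochastic languages by stable subsemimodules.

The proof of the negative result in [DE06] has three layers. The first is the undecidability of the threshold problem for probabilistic acceptors [BC03]. It is obtained by encoding Post's problem in integer matrices and then making these matrices stochastic; Rote [Rot24] gives streamlined proofs and the history. The second is an algorithm which decides whether the total mass of an automaton converges, and computes it. It relies on a decomposition into three subspaces, a compactness argument and a Lyapunov equation. The third compares the mass of a damped acceptor with the threshold and distinguishes three cases. The mass algorithm is then used again, on arbitrary automata, to rule out an enumeration. The authors observe that one could start from the sign problem for $\mathbb Z$-rational series [SS78] instead, which replaces the first layer only.

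We remove the second and third layers, as well as the acceptors. Fix a distribution $q$, and let $s\le q$ be a series whose sign is in question. Share the weight $q(w)$ between two words:
$$p(aw)=s(w),\qquad p(bw)=q(w)-s(w).$$
The unknown series cancels from the total, so $p$ is a distribution exactly when $s\ge0$. A suitable $s$ can be written down directly from an instance of Post's problem. The undecidability of that problem is the only result we quote without proof.

The construction of $s$ uses known devices. Reading words as integers is taken from Paterson [Pat70], squaring a difference from [SS78, Cla81, BC03], and using a cyclic shift to get down to two letters from [BT97]. The sharing step is akin to Turakainen's padding of matrices to prescribed row sums [Tur69], but we have not seen it applied to this problem. Related undecidability results concern predictive state representations [Wie08] and cost register automata with nonlinear outputs [AT25].

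For the characterization, we keep two ideas of [DE06]. One is to rescale generators of finite mass, which is also known as weight pushing [MR01, AT26]. The other is to invert an operator of the form $\mathrm{Id}-D$. Letting $D$ act on the series themselves replaces three lemmas by a single short one. Residual languages are no longer needed, and one construction serves all four semirings.

Section 2 fixes notation and recalls classical facts. Section 3 proves the characterization. Section 4, which is independent of Section 3, proves the main theorem.

## 2 Preliminaries

### 2.1 Series and automata

Let $\Sigma$ be a finite alphabet, $\varepsilon$ the empty word, and $K\in\{\mathbb Q,\mathbb Q^+,\mathbb R,\mathbb R^+\}$, where $^+$ denotes the nonnegative elements. A *series* is a map $r:\Sigma^*\to K$, and $K\langle\langle\Sigma\rangle\rangle$ is the set of series. Inequalities between series are pointwise. For a letter $x$, put $\dot xr(w)=r(xw)$. A set of series is *stable* if every $\dot x$ maps it into itself. We write $[S]$ for the subsemimodule of $K$-linear combinations of elements of $S$.

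A *multiplicity automaton* (MA) over $K$ with $m$ states is a triple $A=(\lambda,\mu,\gamma)$, where $\lambda\in K^{1\times m}$, $\gamma\in K^{m\times1}$ and $\mu:\Sigma^*\to K^{m\times m}$ is a monoid morphism. It *generates* the series $r_A(w)=\lambda\mu(w)\gamma$. Such series are called *rational over $K$*.

A series is rational if and only if it lies in a finitely generated stable subsemimodule. Indeed, the coordinates of $w\mapsto\mu(w)\gamma$ generate a stable subsemimodule containing $r_A$. Conversely, suppose that
$$\dot xr_i=\sum_{j=1}^m\mu(x)_{ij}\,r_j\qquad(x\in\Sigma,\ 1\le i\le m).\tag{1}$$
With $\gamma=(r_i(\varepsilon))_i$, induction on $|w|$ gives $(r_i(w))_i=\mu(w)\gamma$. Hence $(\lambda,\mu,\gamma)$ generates $\sum_i\lambda_ir_i$. To construct an MA, it is thus enough to give relations (1) and the values $r_i(\varepsilon)$.

### 2.2 Stochastic languages

A series $r$ is *summable* if $\sum_w|r(w)|<\infty$. Its *mass* is then $r(\Sigma^*)=\sum_wr(w)$. A *stochastic language* is a nonnegative series of mass 1. Those which are rational over $K$ form the set $\mathcal S_K^{rat}(\Sigma)$. We denote by $\mathrm{conv}_K(S)$ the set of convex combinations of elements of $S$ with coefficients in $K$.

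### 2.3 Two classical decision problems

Two MA are *equivalent* if they generate the same series. The following fact goes back to [Sch61].

**Proposition 1.** *Equivalence of MA over $\mathbb Q$ is decidable.*

*Proof.* A direct sum gives an MA $(\lambda,\mu,\gamma)$, with $m$ states say, for the difference of the two series. Let $E_k\subseteq\mathbb Q^m$ be spanned by the vectors $\mu(w)\gamma$ with $|w|\le k$. Since $E_{k+1}=E_0+\sum_x\mu(x)E_k$, this increasing chain is constant from its first repetition on. So $E_m$ contains every $\mu(w)\gamma$, and it suffices to compare the two series on words of length at most $m$. ∎

A *Post instance* is a list $(u_0,v_0),\dots,(u_{n-1},v_{n-1})$ of pairs of nonempty words over $\{1,2\}$. It is *solvable* if
$$u_0u_{i_1}\cdots u_{i_k}=v_0v_{i_1}\cdots v_{i_k}$$
for some $k\ge0$ and some indices $i_1,\dots,i_k\in\{0,\dots,n-1\}$.

**Theorem 1** [Pos46]. *Solvability of Post instances is undecidable.*

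Post does not prescribe the first pair, but his version reduces to this one by trying each pair in first position. The solvable instances are recursively enumerable by exhaustive search. Consequently, the unsolvable ones are not.

## 3 Rational stochastic languages and stable subsemimodules

We shall divide series by their masses, so we first check that this introduces no irrational numbers.

**Lemma 1.** *Let $V$ be a finite-dimensional stable subspace of $\mathbb Q\langle\langle\Sigma\rangle\rangle$ whose elements are summable. Then every $r\in V$ has its mass in $\mathbb Q$.*

*Proof.* Consider the linear map $D=\sum_{x\in\Sigma}\dot x$ on $V$. If $Ds=s$, then for every word $w$,
$$|s(w)|=|D^ks(w)|=\Big|\sum_{|u|=k}s(uw)\Big|\le\sum_{|v|\ge k}|s(v)|\xrightarrow[k\to\infty]{}0 .$$
So $\mathrm{Id}-D$ is injective, hence surjective. Write $r=s-Ds$ with $s\in V$. The mass of $Ds$ is the sum of $s$ over the nonempty words. Therefore $r(\Sigma^*)=s(\varepsilon)\in\mathbb Q$. ∎

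**Theorem 2** [DE06, Theorem 4]. *Let $K\in\{\mathbb Q,\mathbb Q^+,\mathbb R,\mathbb R^+\}$. A series $p$ belongs to $\mathcal S_K^{rat}(\Sigma)$ if and only if $p\in\mathrm{conv}_K(S)$ for some finite set $S\subseteq K\langle\langle\Sigma\rangle\rangle$ of stochastic languages such that $[S]$ is stable.*

*Proof.* If such an $S$ exists, then $p$ is stochastic by convexity and rational by Section 2.1.

Conversely, let $p\in\mathcal S_K^{rat}(\Sigma)$, and choose a finite set $R\subseteq K\langle\langle\Sigma\rangle\rangle$ such that $[R]$ is stable and contains $p$. Let $P$ be the set of nonnegative summable elements of $[R]$. It contains $p$ and is stable, so $[P]$ is stable.

We have $[P]=[F]$ for some finite $F\subseteq P$. If $K$ is a field, this holds because $[R]$ has finite dimension. Otherwise take $F=R\cap P$: a generator which occurs with coefficient $\alpha>0$ in some $r\in P$ lies between $0$ and $r/\alpha$, and so belongs to $P$.

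Add $p$ to $F$ and remove the zero series. The mass of each $r\in F$ is positive and lies in $K$; for $K=\mathbb Q$ or $\mathbb Q^+$, apply Lemma 1 to the $\mathbb Q$-span of $F$. Thus
$$S=\{\,r/r(\Sigma^*) : r\in F\,\}$$
is a finite set of stochastic languages with $[S]=[P]$ and $p\in S$. ∎

## 4 Multiplicity automata which generate stochastic languages

In Sections 4.1 and 4.2, the alphabet is $\{a,b\}$ and all automata are over $\mathbb Q$. Put
$$q(w)=3^{-|w|-1}.$$
This is a stochastic language, since $\sum_{k\ge0}2^k3^{-k-1}=1$.

### 4.1 Sharing the weight of a word

**Lemma 2.** *From an MA generating a series $s\le q$, one can construct an MA which generates a stochastic language if and only if $s\ge0$.*

*Proof.* Define
$$p(\varepsilon)=0,\qquad p(aw)=s(w),\qquad p(bw)=q(w)-s(w).$$
An MA for $p$ is obtained by adding two states, for $p$ and $q$, with the relations
$$\dot ap=s,\qquad\dot bp=q-s,\qquad\dot aq=\dot bq=q/3 .$$
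If $p$ is stochastic, then $s=\dot ap\ge0$. If $s\ge0$, then $p\ge0$, and its mass is $\sum_w\big(p(aw)+p(bw)\big)=\sum_wq(w)=1$. ∎

### 4.2 The series of a Post instance

**Lemma 3.** *From a Post instance, one can construct an MA generating a series $s\le q$ such that $s\ge0$ if and only if the instance is unsolvable.*

*Proof.* Identify each nonempty word over $\{1,2\}$ with the integer it denotes in base ten. Distinct words give distinct integers, and appending $u$ to $X$ gives $10^{|u|}X+u$.

Attach to each $w\in\{a,b\}^*$ a triple $(i_w,X_w,Y_w)\in\mathbb Z/n\mathbb Z\times\mathbb N\times\mathbb N$ as follows. The triple of $\varepsilon$ is $(0,u_0,v_0)$. If $w$ has the triple $(i,X,Y)$, then
$$aw\ \text{ has }\ (i+1,\,X,\,Y),\qquad bw\ \text{ has }\ \big(i,\ 10^{|u_i|}X+u_i,\ 10^{|v_i|}Y+v_i\big).$$
So $a$ moves a pointer around the list, and $b$ appends the pair it points to. The pairs $(X_w,Y_w)$ are therefore exactly the pairs $(u_0u_{i_1}\cdots u_{i_k},\,v_0v_{i_1}\cdots v_{i_k})$ with $k\ge0$.

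Let $\ell$ be the greatest length of a word in the instance, let $c=100^\ell$, and put
$$s(w)=\frac{(X_w-Y_w)^2-1}{(3c)^{|w|+1}} .$$
As $X_w$ and $Y_w$ are integers, $s(w)<0$ if and only if $X_w=Y_w$. Hence $s\ge0$ if and only if the instance is unsolvable. Both integers have at most $\ell(|w|+1)$ digits, so the numerator has absolute value at most $c^{|w|+1}$. Hence $|s|\le q$.

It remains to give the automaton. For $j\in\mathbb Z/n\mathbb Z$ and a polynomial $f\in\mathbb Q[X,Y]$, let
$$t_{j,f}(w)=\begin{cases}f(X_w,Y_w)/(3c)^{|w|+1}&\text{if }i_w=j,\\0&\text{otherwise.}\end{cases}$$
This series depends linearly on $f$, and
$$\dot a\,t_{j,f}=\frac{t_{j-1,f}}{3c},\qquad\dot b\,t_{j,f}=\frac{t_{j,g}}{3c},\quad\text{where }g=f\big(10^{|u_j|}X+u_j,\ 10^{|v_j|}Y+v_j\big).$$
An affine substitution does not raise the degree. These identities therefore give explicit relations (1) for the $6n$ series $t_{j,f}$ with $f\in\{1,X,Y,X^2,XY,Y^2\}$. Their span contains $s=\sum_jt_{j,\,(X-Y)^2-1}$. ∎

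**Example 1.** The instance $(1,12),(21,1)$ has $c=10^4$. The word $ba$ has the triple $(1,121,121)$, which exhibits a solution. The series of Lemma 2 accordingly takes the values $p(aba)=-30000^{-3}$ and $p(bba)=1/27+30000^{-3}$. Their sum is still $q(ba)=1/27$.

### 4.3 Undecidability and non-enumerability

**Theorem 3** [DE06, Theorems 5 and 6]. *Let $\Sigma$ be any fixed alphabet with at least two letters.*

1. *No algorithm decides whether a given MA over $\mathbb Q$ generates a stochastic language.*
2. *There is no recursively enumerable set $\mathcal E$ of MA over $\mathbb Q$ such that $\{r_B:B\in\mathcal E\}=\mathcal S_{\mathbb Q}^{rat}(\Sigma)$.*

*Proof.* Given a Post instance $I$, apply Lemma 3 and then Lemma 2. Set $\mu(x)=0$ for the letters other than $a$ and $b$, which extends the series by zero. The resulting MA $A_I$ generates a stochastic language if and only if $I$ is unsolvable. The first statement follows from Theorem 1.

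If $\mathcal E$ existed, then $I$ would be unsolvable if and only if $A_I$ were equivalent to some $B\in\mathcal E$. By Proposition 1, the unsolvable instances would be recursively enumerable, which they are not. ∎

**Remark 1.** Since $|s|\le q$, the series of $A_I$ is summable with mass 1 whether or not $I$ is solvable. The problem thus remains undecidable for automata which are known to have this property.

**Remark 2.** The assumption of two letters is implicit in [DE06], through its use of [BC03]. With one letter, the question concerns the sign of linear recurrence sequences, and neither proof applies. The convention of [DE06] that automata are trimmed makes no difference, because trimming is effective and preserves the series.

## 5 Conclusion

The impossibility of representing $\mathcal S_{\mathbb Q}^{rat}(\Sigma)$ effectively follows from Post's theorem, one formula for $s$, and the identity $s+(q-s)=q$. The polynomial-time computation of the mass in [DE06] keeps its own interest, but the negative result does not depend on it. The characterization by stable subsemimodules rests on a similar cancellation: the mass of $s-Ds$ is $s(\varepsilon)$.

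## References

[AT25] S. Agarwal and A. Thakkar. Stochastic languages at sub-stochastic cost. arXiv:2510.19276, 2025.

[AT26] S. Agarwal and A. Thakkar. Localising stochasticity in weighted automata. In *FSTTCS 2026*. arXiv:2602.23805.

[BC03] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36(3):231–245, 2003.

[BT97] V. D. Blondel and J. N. Tsitsiklis. When is a pair of matrices mortal? *Information Processing Letters*, 63:283–286, 1997.

[Cla81] V. Claus. The $(n,k)$-bounded emptiness-problem for probabilistic acceptors and related problems. *Acta Informatica*, 16:139–160, 1981.

[DE04] F. Denis and Y. Esposito. Learning classes of probabilistic automata. In *COLT 2004*, LNAI 3120, pages 124–139, 2004.

[DE06] F. Denis and Y. Esposito. Rational stochastic languages. arXiv:cs/0602093, 2006.

[DE08] F. Denis and Y. Esposito. On rational stochastic languages. *Fundamenta Informaticae*, 86(1–2), 2008.

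[MR01] M. Mohri and M. Riley. A weight pushing algorithm for large vocabulary speech recognition. In *Eurospeech 2001*.

[Pat70] M. S. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics*, 49:105–107, 1970.

[Pos46] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the AMS*, 52:264–268, 1946.

[Rot24] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

[Sch61] M. P. Schützenberger. On the definition of a family of automata. *Information and Control*, 4:245–270, 1961.

[SS78] A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[Tur69] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the AMS*, 21:303–309, 1969.

[Wie08] E. Wiewiora. *Modeling Probability Distributions with Predictive State Representations*. PhD thesis, University of California, San Diego, 2008.
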